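# The Cost of a Missing Pattern in Deep Homomorphism Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep homomorphism network (DHN) aggregates node features along a fixed set of patterns. The known separations between pattern sets rely on nodes that look alike, so they disappear once nodes have identifiers. In this study, we show that they persist as lower bounds on network size.

Let the patterns and a target graph $F$ be connected and have at most $k$ nodes, and suppose that some 2-connected block of $F$ is not a contraction of any pattern. We prove that a network with $r$ channels in total and $b$-bit weights can count the homomorphisms from $F$ exactly on all $n$-node graphs only if $r(b+\log n)=\Omega(n^{1/(3k)})$. This holds at every depth, even with identifiers, randomness, and unrestricted global computation between layers. For pattern sets closed under contraction, it gives a complete dichotomy between logarithmic and polynomial cost. The exponent is optimal up to a constant factor: for infinitely many $k$, we construct examples that satisfy the same assumptions and have cost $O(n^{9/k})$.

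## 1 Introduction

### 1.1 Background

Counting small patterns is a basic task in network analysis and a standard test for graph neural networks (GNNs). Barceló et al. [2] supplied pattern counts to a message-passing GNN as input features. Maehara and NT [1] went further and introduced the *deep homomorphism network (DHN)*, in which every layer sums learned weights over the homomorphisms from a pattern set $\mathcal P^\bullet$. They characterised its expressive power by the graphs obtained by gluing patterns at single nodes. They then derived strict hierarchies for cycles, cliques, and connected graphs of bounded size.

These hierarchies rest on pairs of graphs that the weaker model cannot distinguish. Identifiers or random features remove such pairs, after which plain message passing of sufficient size is universal [6, 7]. This suggests a cheap way to improve the DHN: add identifiers, and let a modest increase in depth or width stand in for the missing patterns.

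Existing size lower bounds [6, 8, 9] do not rule this out. They divide the graph between two parties, who simulate each layer with little communication. A single triangle layer already defeats this method, because it solves two-party set disjointness. Multiparty protocols can evaluate polynomials of degree less than the number of parties [10], but a pattern may have many more edges than the target. For example, a long cycle can traverse every edge of $K_4$, and learned weights can try to isolate those traversals.

Our goal is to determine how much identifiers can save in this situation.

### 1.2 Our Contribution

We model a DHN with identifiers as an algorithm that makes $r$ adaptive *homomorphism queries* with $b$-bit weights (Section 3). Let the patterns and the target $F$ be connected and have at most $k$ nodes.

Our main theorem assumes that some 2-connected block of $F$ is not a contraction of any pattern. It states that exact counting on graphs of maximum degree $\Delta\le n^{1/k}$ requires $r(b+\log\Delta)=\Omega(\Delta^{1/3})$ (Theorem 4.1). The patterns may be much larger than $F$, and they may contain $F$ as a subgraph.

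On unrestricted graphs, this bound is $\Omega(n^{1/(3k)})$. By analogy with edge aggregation [8], one might expect the true cost to be linear in $n$. We show that this is false. For every 2-connected non-complete $F$ of minimum degree at least three, there are pattern sets that satisfy the assumption and have cost $n^{\Theta(1/k)}$ (Theorem 4.3).

The three pattern families in [1] are closed under contraction. For every such family, we determine exactly which homomorphism counts and subgraph counts of connected targets have subpolynomial cost (Section 4.3). In particular, no fixed set of cycle patterns counts the six-cycle subgraphs at subpolynomial cost.

## 2 Preliminaries

### 2.1 Graphs

Graphs are finite, undirected, and simple unless stated otherwise. A rooted graph is written $P^\bullet$, or $P^u$ if its root is $u$. All patterns are connected. We denote by $\mathcal G(n,\Delta)$ the set of graphs on $[n]=\{1,\dots,n\}$ with maximum degree at most $\Delta$.

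A *block* is a maximal connected subgraph without a cut node. In a connected graph with an edge, each block is an edge or is 2-connected.

A graph $B$ is a *contraction* of $H$ if $V(H)$ can be partitioned into connected *branch sets*, indexed by $V(B)$, so that two sets are adjacent exactly when their indices are. Every graph is a contraction of itself, and the relation is transitive.

Throughout, $k$ bounds the number of nodes of the patterns and the target. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $k$, and $\log$ has base two.

### 2.2 Graph Homomorphism

We write $\mathrm{Hom}(F,G)$ for the set of homomorphisms from $F$ to $G$, and $\hom(F,G)$ for its size. We write $\mathrm{sub}(F,G)$ for the number of subgraphs of $G$ isomorphic to $F$. Given weights $\mu_p\colon V(G)\to\mathbb Z$ for $p\in V(P)$, the generalised homomorphism number of [1] is

$$\hom((P^\bullet,\mu),G^u)=\sum_{\varphi\in\mathrm{Hom}(P^\bullet,G^u)}\ \prod_{p\in V(P)}\mu_p(\varphi(p)).\tag{1}$$

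Suppose $P$ consists of two graphs that share only a node $p$. To evaluate (1), we can first evaluate the side away from the root, rooted at $p$, and multiply the result into $\mu_p$. This is the *chain rule* [1, Lemma 5.3].

The matrix $(\hom(H,K))$, indexed by the isomorphism types of graphs with at most $k$ nodes, is invertible [11, Proposition 5.44]. We use this in the following form.

**Lemma 2.1.** *Let $B$ be connected with $2\le|V(B)|\le k$. There are integers $\tau\ge1$ and $z_K$, indexed by the graphs $K$ on $[k]$, such that $\sum_Kz_K=0$ and*

$$\sum_Kz_K\hom(H,K)=\tau\cdot\mathbf 1[H\cong B]$$

*for every connected $H$ with $2\le|V(H)|\le k$.*

*Proof.* Invert the matrix and clear denominators. Pad each $K$ with isolated nodes, and adjust the coefficient of the edgeless graph to make the sum of the coefficients zero. Neither change affects the displayed sums. ∎

## 3 Deep Homomorphism Networks with Identifiers

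**Definition 3.1.** Let $G$ be an unknown graph on $[n]$. A *query of precision $b\ge1$* consists of a pattern $P^\bullet$ and integer weights $\mu$ of absolute value at most $2^b$. Its answer is the vector of the numbers (1) for all $u\in[n]$.

A *$\mathcal P^\bullet$-algorithm* makes at most $r\ge1$ queries with patterns in $\mathcal P^\bullet$. It may be adaptive and randomised, and its computation is unrestricted. It *computes* a function on a class of graphs if, on every graph in the class, it outputs the exact value with probability at least $2/3$. Its *cost* is $r(b+\log\Delta)$ on $\mathcal G(n,\Delta)$, and $r(b+\log n)$ on the class of all graphs on $[n]$.

**Example 3.2** (DHNs are query algorithms). Consider a $\mathcal P^\bullet$-DHN whose transformations $\mu_p$ output $b$-bit fixed-point numbers. A *channel* is one coordinate of one pattern in one layer. After rescaling, each channel is one query. Hence $r$ is at most the depth times the largest number of channels in a layer.

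The input features may be identifiers, random values, or any other data independent of the edges. Hidden states may be arbitrary reals. Operations that use only the node states, such as global readout and attention over all nodes, are free.

*Remark* 3.3. Precision has to be counted, because one edge query with weights $2^v$ reveals the whole graph.

## 4 Theoretical Analysis

### 4.1 Lower Bound for a Missing Pattern

The following is our main theorem.

**Theorem 4.1.** *Let $F$ and the patterns in $\mathcal P^\bullet$ be connected and have at most $k$ nodes. Suppose that $F$ has a 2-connected block $B$ that is not a contraction of any pattern. If $2\le\Delta\le n^{1/k}$, then every $\mathcal P^\bullet$-algorithm that computes $\hom(F,\cdot)$ on $\mathcal G(n,\Delta)$ satisfies*

$$r(b+\log\Delta)=\Omega(\Delta^{1/3}).$$

*In particular, the cost on all $n$-node graphs is $\Omega(n^{1/(3k)})$.*

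The proof turns every query into a sum of independent contributions. A *gadget system* is a family of $t$-element subsets of $[n]$, called *gadgets*, whose node–gadget incidence graph has no cycle of length at most $2k$. We place a graph $G_g$ on each gadget $g$ and set $G=\bigcup_gG_g$. A *local query* returns the vector

$$u\mapsto\sum_{g\ni u}\hom((H^\bullet,\mu),G_g^u).$$

Let $T(G)=\sum_g\hom(B,G_g)$. Let $\mathcal A$ be the class of connected graphs with at most $k$ nodes that do not have $B$ as a contraction, with any choice of root.

**Lemma 4.2** (Localisation). *Let $G\in\mathcal G(n,\Delta)$ be built on a gadget system. A query of precision $b$ with a pattern in $\mathcal A$ can be answered by $O(1)$ adaptive local queries with patterns in $\mathcal A$ and precision $O(b+\log\Delta)$. The number $\hom(B,G)-T(G)$ can be obtained in the same way.*

*Proof Sketch of Theorem 4.1.* We first reduce from $F$ to $B$. By Lemma 4.2, it then suffices to show that local queries cannot determine $T$ cheaply. We choose each $G_g$ to be a random blow-up of a $k$-node graph.

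When $t$ exceeds the cost by a constant factor, the distribution of the weight sums hardly changes if we insert a few copies of one node. These copies share an identifier, so Lemma 2.1 applies to them. It shows that every Fourier coefficient that correlates $T$ with the answers loses a constant factor on every gadget. There are $\Omega(n\Delta/t^2)$ gadgets, whereas the answers contain only $O(nt)$ bits. See Sections C.1–C.4 for the full proof. ∎

### 4.2 Optimality of the Exponent

The factor $1/k$ enters our proof through the girth of the gadget system. The next theorem shows that no proof can avoid it.

**Theorem 4.3.** *Let $F$ be 2-connected, non-complete, and of minimum degree at least three. Let $j\ge1$ and $k=|V(F)|+8j-7$. There are a node $a$ of $F$ and a set $\mathcal P^\bullet$ of patterns with at most $k$ nodes such that the following hold.*

1. *$F$ is not a contraction of any pattern.*
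2. *For every $n\ge3$, some $\mathcal P^\bullet$-DHN computes $\hom(F^a,G^u)$ at all nodes $u$ of any $n$-node graph $G$, with probability at least $1-1/n$. It has $4j+1$ layers, $O(n^{1/j}\log^2n)$ channels, and precision $O(\log n)$. Its input features are identifiers and random bits.*

*In particular, if $j\ge|V(F)|$, the least cost of computing $\hom(F,\cdot)$ on all $n$-node graphs is $\Omega(n^{1/(3k)})$ and $O(n^{9/k})$.*

*Proof Sketch.* The patterns are copies of $F$ with an extra path between two non-adjacent nodes. We restrict one node of this path to a sparse random set. If only one node of that set is within reach, the number of ways to complete the path factorises over its two ends, and we can divide it out. A ball-growth argument shows that this happens with probability $\Omega(n^{-1/j})$ at one of $j$ scales. See Sections A and C.5. ∎

### 4.3 Applications: Hierarchy with Identifiers

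We call $\mathcal P^\bullet$ *contraction-closed* if it contains the edge and every contraction of its members, with every choice of root. The cycles $\mathcal C_m^\bullet$, the cliques $\mathcal K_m^\bullet$, and the connected graphs $\mathcal S_m^\bullet$ with at most $m$ nodes are contraction-closed for $m\ge2$. Here, as in [1], the single node and the edge count as cycles.

A *quotient* of $F$ is a loopless graph obtained by identifying nodes of $F$ and merging parallel edges.

**Corollary 4.4** (Dichotomy). *Let $\mathcal P^\bullet$ be contraction-closed, and let $F$ be connected with at least one edge. Suppose that these graphs have at most $k$ nodes and that $2\le\Delta\le n^{1/k}$. On $\mathcal G(n,\Delta)$, the following hold.*

- *If every block of $F$ is a pattern, then $\hom(F,\cdot)$ can be computed at cost $O(\log\Delta)$. Otherwise, it requires cost $\Omega(\Delta^{1/3})$.*
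- *If every block of every quotient of $F$ is a pattern, then $\mathrm{sub}(F,\cdot)$ can be computed at cost $O(\log\Delta)$. Otherwise, it requires cost $\Omega(\Delta^{1/3})$.*

The upper bounds use neither identifiers nor randomness. Thus, for these pattern sets, such additions make no further connected target countable at cost $n^{o(1)}$.

**Example 4.5** (The DHN hierarchy persists). Each separation in [1, Corollary 5.9] has a 2-connected witness that belongs to one pattern set and not to the other. One channel of the first model counts this witness. The second model needs polynomial cost, even with identifiers.

**Example 4.6** (Cycle patterns do not count hexagons cheaply). Identifying nodes 1 and 3, and nodes 2 and 5, of $C_6$ gives $K_4$ minus an edge. This quotient is 2-connected and is not a cycle. Hence, for every fixed $m$, a $\mathcal C_m^\bullet$-DHN needs polynomial cost to compute $\mathrm{sub}(C_6,\cdot)$.

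**Example 4.7** (Minor-closed restrictions). By Theorem 4.1, a fixed set of planar patterns needs polynomial cost to count homomorphisms from a connected non-planar graph. The same holds for patterns of treewidth at most $w\ge1$ and a connected target of larger treewidth.

## 5 Conclusion

We showed that identifiers cannot cheaply replace a 2-connected block that is not a contraction of a pattern. The cost is polynomial in $n$, and the smallest possible exponent has order $1/k$.

**Limitation** The lower bound concerns exact counting in the worst case with finite-precision weights. It does not cover features, such as spectral encodings, that are computed from the edges outside the model. The upper bounds count channels and precision, and do not bound the size of the node-wise networks.

**Future Work** We leave open the case in which every missing block is a proper contraction of a pattern, as when triangles are counted with the edge and $C_5$. We also do not claim that the power $1/3$ of $\Delta$ is optimal.

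## A Algorithm

We describe the network of Theorem 4.3. Since $F$ is connected and non-complete, it has nodes $a,a'$ at distance two. For $\ell\in\{0,4,\dots,4j-4\}$, let $P_\ell$ be $F$ together with a new path of length $2\ell+2$ from $a$ to $a'$. We root it at $a$.

Let $c$ be the node $\ell$ steps from $a$ along the new path, so that $c=a$ when $\ell=0$. The set $\mathcal P^\bullet$ consists of the single node, the edge, and these $P_\ell$. Each has at most $k$ nodes.

Let $A$ be the adjacency matrix of $G$, and put $\Lambda=n^{4j+|V(F)|}$. For each $\ell$ and each $i\in\{1,\dots,\lceil\log n\rceil+1\}$, run $\lceil16n^{1/j}\ln n\rceil$ independent copies of the following *trial* in parallel.

1. Each node joins a set $Z$ independently with probability $2^{-i}$.
2. Using edge layers, compute $U=A^\ell\mathbf 1_Z$, $U'=A^{\ell+2}\mathbf 1_Z$, and
$$m_s(u)=\sum_{z\in Z}(A^{\ell+4})_{uz}\,z^s\qquad(s=0,1,2).$$
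3. Put $\nu(y)=\lceil\Lambda/U'(y)\rceil$ if $U'(y)>0$, and $\nu(y)=0$ otherwise. Query $P_\ell$ with weight $\mathbf 1_Z$ at $c$, weight $\nu$ at $a'$, and weight $1$ elsewhere. Call the answer $Q$.
4. The trial is *good for $u$* if $U(u)>0$, $m_0(u)>0$, and $m_0(u)m_2(u)=m_1(u)^2$.

Node $u$ outputs $\lfloor Q(u)/(\Lambda U(u))\rfloor$ from its first good trial. It outputs zero if it has no good trial.

## B Related Work and Comparison

**Expressive power.** Roberson [3] and Neuen and Seppelt [4] separate homomorphism indistinguishability relations, including those of classes generated by gluing at single nodes. Schönherr et al. [5] relate DHNs to fragments and extensions of first-order logic. These results do not bound the size of a network that has identifiers.

**Size lower bounds.** Loukas [6] treats message passing with identifiers, and Yehudai et al. [9] treat transformers. The closest model to ours is that of Sun et al. [8], since an edge query is a matrix–vector product. They prove that triangle detection needs $\Omega(n/\log n)$ such products at logarithmic precision, which is stronger than our bound in that special case. Theorem 4.1 allows non-linear queries with patterns of any fixed size. Theorem 4.3 shows that a near-linear bound fails at this level of generality.

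**Borrowed techniques.** Our reductions use inclusion–exclusion and product interpolation as in counting complexity [12]. Obtaining contractions by modifying the host also appears in [13]. Lemma 4.2 was motivated by freeness over the diagonal [14], although we use no result from that work. The finite-difference step in Lemma C.4 is the usual self-correction of low-degree polynomials [15]. The algorithm uses the ball-growth idea of [16] and the moment test for a singleton from data streams [17].

## C Proofs

### C.1 Reduction to a Block

**Lemma C.1.** *Under the assumptions of Theorem 4.1, put $n'=\lfloor n/k\rfloor$ and $\Delta'=\lfloor\Delta/k\rfloor$, and suppose that $\Delta'\ge2$. A $\mathcal P^\bullet$-algorithm for $\hom(F,\cdot)$ on $\mathcal G(n,\Delta)$ yields an $\mathcal A$-algorithm for $\hom(B,\cdot)$ on $\mathcal G(n',\Delta')$ with $O(r)$ queries of precision $O(b)$. Moreover, $(\Delta')^k\le n'$.*

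*Proof.* Let $G\in\mathcal G(n',\Delta')$ and $S\subseteq E(F)$. Define $G_S$ on $V(G)\times V(F)$ by joining $(u,p)$ and $(v,q)$ when $pq\in S$ and one of the following holds:

- $pq\in E(B)$ and $uv\in E(G)$;
- $pq\notin E(B)$ and $u=v$.

After padding with isolated nodes, $G_S$ belongs to $\mathcal G(n,\Delta)$.

Let $P$ be connected with at least one edge. A homomorphism $P\to G_S$ is a pair $(\varphi,\psi)$, where $\psi\colon P\to F$ uses only edges of $S$. The map $\varphi$ identifies the ends of each edge that $\psi$ sends outside $E(B)$, and it preserves all other edges.

Fix $\psi$ and contract the edges of the first kind. If another edge becomes a loop, the sum over $\varphi$ is zero. Otherwise, it is a query on $G$ whose pattern is a contraction of $P$ and whose weights are products of the original weights. Thus $O(1)$ queries with patterns in $\mathcal A$ simulate one $\mathcal P^\bullet$-query on $G_S$.

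Now take $P=F$. Inclusion–exclusion over $S$ keeps exactly the maps $\psi$ that use every edge of $F$, which are the automorphisms. Contracting all edges of $F$ outside the block $B$ gives $B$. Therefore,

$$\sum_{S\subseteq E(F)}(-1)^{|E(F)\setminus S|}\hom(F,G_S)=|\mathrm{Aut}(F)|\hom(B,G).$$

We run the given algorithm $O(1)$ times on each $G_S$ and take the most frequent output, so that all terms are correct with probability at least $2/3$. Finally, the integer $(\Delta')^k$ is at most $n/k^k\le n/k$. ∎

### C.2 Proof of Lemma 4.2: Localisation

In this section, patterns may have parallel edges. Homomorphisms and membership in $\mathcal A$ refer to the underlying simple graph. No operation below increases the number of nodes or edges.

For an edge set $C\subseteq E(H)$, let $\partial C$ be the set of nodes incident both with $C$ and with its complement. We call $C$ a *lobe* if $C$ and its complement are non-empty and connected. To *pinch* $C$ is to identify all nodes of $\partial C$.

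**Lemma C.2.** *If $H\in\mathcal A$ and pinching a lobe creates no loop, then the resulting graph is in $\mathcal A$.*

*Proof.* The resulting graph consists of two graphs $H_1,H_2$ with one common node. They are obtained from $H$ by contracting the lobe and its complement, respectively. Hence both are in $\mathcal A$.

Suppose their union contracts to $B$, and let $X$ be the branch set that contains the common node. Every other branch set lies on one side. Since $B$ minus a node is connected, they all lie on the same side, say $H_1$. Replacing $X$ by $X\cap V(H_1)$ then shows that $H_1$ contracts to $B$, a contradiction. ∎

Two gadgets share at most one node, so each edge of $G$ belongs to a unique gadget. Given a homomorphism $\varphi\colon H\to G$, join two edges of $H$ if they share a node and are mapped into the same gadget. The resulting components partition $E(H)$ into connected parts. We call this partition the *type* of $\varphi$.

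**Lemma C.3.** *Let $H$ be connected with at most $k$ nodes. If the type of $\varphi\colon H\to G$ has at least two parts, then some part $C$ is a lobe and $\varphi$ is constant on $\partial C$.*

*Proof.* Let $I$ be the incidence graph between the parts and the nodes of $H$ that lie in at least two parts. It is connected. Map each part to its gadget and each node to its image under $\varphi$. This maps $I$ homomorphically into the incidence graph of the gadget system. The image contains at most $k$ nodes of $G$, so it is a tree. Distinct parts at a common node have distinct images.

Among all parts $C_0$ and all components $J$ of $I-C_0$, choose a pair with $|J|$ minimum. Root the image tree at the image of $C_0$. Let $C\in J$ have an image of maximum depth.

If $C$ were a node of $H$, it would have two neighbours with distinct images. One of them would be deeper than $C$. That neighbour would differ from $C_0$ and hence lie in $J$, which is impossible. Thus $C$ is a part. Its neighbours all lie in $J$, so they are all mapped to the parent of its image. Hence $\varphi$ is constant on $\partial C$.

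The graph $I-J$ is connected and contains $C_0$. Any component of $I-C$ that avoids $C_0$ would therefore lie in $J\setminus\{C\}$, contrary to minimality. Thus $I-C$ is connected, and so is the union of the other parts. ∎

*Proof of Lemma 4.2.* Fix a root and weights on $H$, and let $\Pi$ partition $E(H)$ into connected parts. Let $N^=(H,\Pi)$ be the vector (1) with the sum restricted to homomorphisms of type $\Pi$. Let $N(H,\Pi)$ be the vector with the sum restricted to homomorphisms that map each part into a single gadget. Then

$$N(H,\Pi)=\sum_{\Pi'}N^=(H,\Pi'),\tag{2}$$

where $\Pi'$ runs over the coarsenings of $\Pi$ into connected parts, including $\Pi$ itself.

We show that $N^=(H,\Pi)$ can be computed by local queries for every $H\in\mathcal A$. We use induction on the number of nodes and then on the number of parts. A single-node pattern needs no query.

**Case 1: $\Pi$ has one part.** Then $N^=(H,\Pi)$ is a local query.

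**Case 2: some part $C$ has $|\partial C|=1$.** The graphs formed by $C$ and by its complement share one node. Both are contractions of $H$ with fewer nodes. The chain rule, (2), and induction give $N(H,\Pi)$. Subtracting the strictly coarser terms in (2) gives $N^=(H,\Pi)$.

**Case 3: every part $C$ has $|\partial C|\ge2$.** By Lemma C.3 and inclusion–exclusion,

$$N^=(H,\Pi)=\sum_{\mathcal L\ne\emptyset}(-1)^{|\mathcal L|+1}N_{\mathcal L}.\tag{3}$$

Here $\mathcal L$ runs over the sets of parts that are lobes. The vector $N_{\mathcal L}$ sums over the homomorphisms of type $\Pi$ that are constant on $\partial C$ for each $C\in\mathcal L$. These homomorphisms factor through the graph $H_{\mathcal L}$ obtained by pinching all members of $\mathcal L$, with the weights of identified nodes multiplied together.

If $H_{\mathcal L}$ has a loop, then $N_{\mathcal L}=0$. Otherwise, we pinch one part at a time. Each remaining lobe stays a lobe, and its new boundary is the image of its old boundary. Lemma C.2 therefore gives $H_{\mathcal L}\in\mathcal A$.

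Edges that share a node in $H$ still share a node in $H_{\mathcal L}$. Hence the type of a homomorphism on $H_{\mathcal L}$ determines its type on $H$. It follows that $N_{\mathcal L}$ is a sum of vectors $N^=(H_{\mathcal L},\Pi')$. Since $H_{\mathcal L}$ has fewer nodes, induction applies.

The recursion has bounded size. Every weight that it creates is a product of $O(1)$ earlier weights and restricted homomorphism sums, so it has $O(b+\log\Delta)$ bits. Summing over $\Pi$ answers the original query.

For the last assertion, take $H=B$ with unit weights and sum over the image of the root. The one-part type contributes $T(G)$. Every other type falls under Case 3, because $B$ has no cut node. Each loopless $B_{\mathcal L}$ in (3) has fewer nodes than $B$, so it lies in $\mathcal A$ and the preceding argument applies. ∎

### C.3 The Bias of One Gadget

For $i\in[k+1]$, let $\mathcal D_i$ be the following distribution on labellings $\sigma\colon g\to\{0,\dots,k\}$. Labels are independent, and each non-zero label has probability $i/(k(k+2))$.

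To sample $G_g$, choose a uniform graph $K$ on $[k]$, an independent uniform $i\in[k+1]$, and $\sigma\sim\mathcal D_i$. Join $x,y\in g$ exactly when $\sigma(x)\sigma(y)\in E(K)$. Nodes with label $0$ are isolated in $G_g$.

Write $\mathrm e(y)=\exp(2\pi\sqrt{-1}\,y)$, and let $\|y\|$ be the distance from $y$ to the nearest integer. Take $\tau$ and $z_K$ from Lemma 2.1, and put $\alpha=1/(2\tau)$.

**Lemma C.4.** *There are constants $C_*\ge2$ and $\gamma\in(0,1)$ with the following property. Let $R,\beta\ge1$ be integers, let $C_*R\beta\le t\le2^\beta$, and put $L=2^{2k\beta+2}$. Let $(H_s^\bullet,\mu_s)$, for $s\in[R]$, be queries of precision $\beta$ whose patterns are in $\mathcal A$ and have an edge. For all $\theta_{s,u}\in\{0,\dots,L-1\}$,*

$$\left|\mathbb E\,\mathrm e\left(\alpha\hom(B,G_g)+\frac1L\sum_{s=1}^R\sum_{u\in g}\theta_{s,u}\hom((H_s^\bullet,\mu_s),G_g^u)\right)\right|\le1-\gamma.$$

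*Proof.* **Step 1: the phase is a polynomial in the class sums.** For $x\in g$, define an integer vector $w(x)$ as follows. Its coordinate $0$ is $1$. Its coordinate $(s,p)$ is $\mu_{s,p}(x)$, multiplied by $\theta_{s,x}$ if $p$ is the root of $H_s$.

Put $W_a=\sum_{\sigma(x)=a}w(x)$ and $W=(W_1,\dots,W_k)$. Grouping homomorphisms by their labels shows that the phase equals

$$f_K(W)=\alpha\sum_{\psi\in\mathrm{Hom}(B,K)}\prod_pW_{\psi(p)}[0]+\frac1L\sum_s\sum_{\psi\in\mathrm{Hom}(H_s,K)}\prod_pW_{\psi(p)}[s,p].$$

This is a real polynomial of degree at most $k$.

**Step 2: one node can be duplicated.** The vector $W$ has $O(R)$ coordinates of $O(\beta)$ bits each. Under each $\mathcal D_i$, independence of the labels gives the mutual information bound

$$\sum_{x\in g}\mathrm I(\sigma(x);W)\le\mathrm H(W)=O(R\beta).$$

Summing over $i$, we find one node $x$ with $\mathrm I(\sigma(x);W)=O(1/C_*)$ under every $\mathcal D_i$.

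Every label, including $0$, has probability at least $1/(k(k+2))$. By Pinsker's inequality, conditioning on any value of $\sigma(x)$ changes the law of $W$ by $O(C_*^{-1/2})$ in total variation. The law given $\sigma(x)=a\ne0$ is the law given $\sigma(x)=0$ with $w(x)$ added to $W_a$. Hence adding $w(x)$ to $W_a$ changes the unconditional law by $O(C_*^{-1/2})$.

By the triangle inequality, the same bound holds for translation by

$$v=(w(x),\dots,w(x)).$$

**Step 3: self-correction at $v$.** Suppose that the conclusion fails. Then some real $\xi$ satisfies

$$\mathbb E\,[1-\cos2\pi(f_K(W)-\xi)]<\gamma.$$

We have $1-\cos2\pi y\ge8\|y\|^2$, and each pair $(K,i)$ has constant probability. Therefore $\mathbb E_{\mathcal D_i}\|f_K(W)-\xi\|=O(\sqrt\gamma)$ for all $K$ and $i$. Step 2 now gives

$$\mathbb E_{\mathcal D_i}\|f_K(v+W)-\xi\|=O(\delta),\qquad\delta=\sqrt\gamma+C_*^{-1/2}.\tag{4}$$

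Give every node of $g$ an independent uniform pair $(h,a)\in[k+2]\times[k]$. For $S\subseteq[k+1]$, label the node $a$ if $h\in S$, and $0$ otherwise. Let $W^S$ be the resulting class sums. For $S\ne\emptyset$, this labelling has law $\mathcal D_{|S|}$. Also, $W^S=\sum_{h\in S}W^{\{h\}}$.

A finite difference of order $k+1$ annihilates a polynomial of degree at most $k$, so

$$\sum_{S\subseteq[k+1]}(-1)^{|S|}\bigl(f_K(v+W^S)-\xi\bigr)=0.$$

Isolate the term $S=\emptyset$, apply the triangle inequality, and take expectations. By (4), we obtain $\|f_K(v)-\xi\|=O(\delta)$ for every $K$.

**Step 4: contradiction.** At $v$, all classes have the same weights. Thus

$$f_K(v)=\alpha\hom(B,K)+\sum_s\lambda_s\hom(H_s,K),$$

where the $\lambda_s$ do not depend on $K$. No $H_s$ is isomorphic to $B$, so Lemma 2.1 gives

$$\sum_Kz_K\bigl(f_K(v)-\xi\bigr)=\alpha\tau=\tfrac12.$$

The $z_K$ are fixed integers, so the left side is within $O(\delta)$ of an integer. This is impossible when $\gamma$ is small enough and $C_*$ is large enough. ∎

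### C.4 Proof of Theorem 4.1: Lower Bound

**Lemma C.5.** *If $2\le t\le\Delta/2$ and $\Delta^k\le n$, there is a gadget system with at least $n\Delta/(4t^2)$ gadgets in which each node lies in at most $\Delta/t$ gadgets.*

*Proof.* Put $D=\lfloor\Delta/t\rfloor$, and take a maximal system in which each node lies in at most $D$ gadgets. Regard two nodes as adjacent if they share a gadget. A ball of radius $k-1$ then has at most $\Delta^{k-1}$ nodes.

Suppose that more than $n/2\ge t\Delta^{k-1}$ nodes lie in fewer than $D$ gadgets. We can greedily choose $t$ of them at pairwise distance at least $k$. Adding them as a new gadget creates no incidence cycle of length at most $2k$, which contradicts maximality. Hence there are at least $nD/(2t)\ge n\Delta/(4t^2)$ gadgets. ∎

*Proof of Theorem 4.1.* The claim is trivial for bounded $\Delta$. By Lemma C.1, after renaming $n'$ and $\Delta'$, we may assume that we have an $\mathcal A$-algorithm for $\hom(B,\cdot)$ on $\mathcal G(n,\Delta)$, where $\Delta^k\le n$.

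By Lemma 4.2, it yields an algorithm for $T$ that makes $R=O(r)$ local queries of integer precision $\beta=O(b+\log\Delta)$. Their patterns are in $\mathcal A$, and these bounds do not depend on the gadget system. We may assume that $\beta\ge\log\Delta$, that exactly $R\ge1$ queries are made, and that each pattern has an edge.

Put $t=\lceil C_*R\beta\rceil$. It suffices to show that $\Delta=O(t^3)$, so we may assume that $t\le\Delta/2$. Take the system of Lemma C.5, with $M$ gadgets, and sample the graphs $G_g$ independently as in Section C.3. Their union $G$ always lies in $\mathcal G(n,\Delta)$.

Fix the algorithm's randomness so that its output $Y$ equals $T(G)$ with probability at least $2/3$ over $G$. Then

$$\bigl|\mathbb E\,\mathrm e(\alpha(T(G)-Y))\bigr|\ge\tfrac13.\tag{5}$$

Every entry of an answer has absolute value at most $\Delta^k2^{k\beta}\le L/4$. Hence it is determined by its residue modulo $L$, and there are at most $L^{nR}$ transcripts.

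Fix a transcript $y\in\mathbb Z^{nR}$ that occurs. It determines the output and all $R$ queries. Let $q(G)$ be the answers to these fixed queries. By induction on the query number, $G$ produces this transcript exactly when $q(G)=y$. Moreover,

$$\mathbf 1[q(G)=y]=\mathbb E_\theta\,\mathrm e\bigl(\theta\cdot(q(G)-y)/L\bigr),$$

where $\theta$ is uniform on $\{0,\dots,L-1\}^{nR}$. Both $T$ and $q$ are sums over the independent gadgets. Lemma C.4 therefore gives

$$\bigl|\mathbb E\bigl[\mathrm e(\alpha T(G))\,\mathbf 1[q(G)=y]\bigr]\bigr|\le(1-\gamma)^M.$$

Summing over the transcripts and using (5), we obtain $1/3\le L^{nR}(1-\gamma)^M$. Consequently,

$$\frac{n\Delta}{4t^2}\le M=O(nR\beta)=O(nt),$$

so $\Delta=O(t^3)$. For the last assertion of the theorem, take $\Delta=\lfloor n^{1/k}\rfloor$. ∎

### C.5 Proof of Theorem 4.3: Optimality of the Exponent

We use the notation of Section A.

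**No pattern contracts to $F$.** Suppose that $P_\ell$ does. A branch set with no node of the original copy of $F$ is a subpath of the interior of the new path. It has at most two neighbouring branch sets, which the minimum degree of $F$ forbids. Thus each branch set contains exactly one original node.

The interior nodes of the new path must belong to the branch sets of $a$ and $a'$, so these two sets are adjacent. All original edges also survive. The contraction therefore has at least $|E(F)|+1$ edges, a contradiction.

**A good trial gives the correct value.** Let $S_m(u)$ be the set of ends of walks of length exactly $m$ from $u$. If $u$ is not isolated, then $S_m(u)\subseteq S_{m+2}(u)$. By the equality case of the Cauchy–Schwarz inequality, a trial is good for $u$ exactly when

$$Z\cap S_{\ell+4}(u)=\{z\}\quad\text{for some }z\in S_\ell(u).$$

Consider such a trial. Let $\varphi\in\mathrm{Hom}(F^a,G^u)$ and $y=\varphi(a')$. Since $y\in S_2(u)$, we have $S_\ell(u)\subseteq S_{\ell+2}(y)\subseteq S_{\ell+4}(u)$. Thus $z$ is also the only node of $Z$ in $S_{\ell+2}(y)$.

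It follows that $U'(y)>0$ and that $\varphi$ has exactly $U(u)U'(y)$ extensions to $P_\ell$ that map $c$ into $Z$. Hence

$$\frac{Q(u)}{U(u)}=\sum_{\varphi\in\mathrm{Hom}(F^a,G^u)}U'(\varphi(a'))\,\nu(\varphi(a')).$$

Each term lies in $[\Lambda,\Lambda+n^{4j})$, and there are at most $n^{|V(F)|-1}$ terms. The total excess is less than $\Lambda$, so the output is $\hom(F^a,G^u)$. An isolated node has no good trial and correctly outputs zero.

**Good trials exist.** Let $u$ be non-isolated. Since $|S_0(u)|=1$ and $|S_{4j}(u)|\le n$, some $\ell\in\{0,4,\dots,4j-4\}$ satisfies

$$d:=|S_{\ell+4}(u)|\le n^{1/j}|S_\ell(u)|.$$

Choose $i$ with $2d\le2^i<4d$. A trial with these parameters is good for $u$ with probability

$$|S_\ell(u)|\,2^{-i}(1-2^{-i})^{d-1}\ge n^{-1/j}/8.$$

All its copies fail with probability at most $n^{-2}$. A union bound over $u$ gives total failure probability at most $1/n$.

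**Size.** There are $O(n^{1/j}\log^2n)$ trials. Each uses $O(1)$ channels in at most $4j$ edge layers and one final layer, including the single-node channels that carry values forward. All values have $O(\log n)$ bits. The node-wise functions are needed on only finitely many inputs, so ReLU networks realise them exactly.

Summing the outputs gives $\hom(F,G)$ at cost $O(n^{1/j}\log^3n)$. If $j\ge|V(F)|$, then $k<9j$, and this cost is $O(n^{9/k})$. The lower bound follows from Theorem 4.1. ∎

### C.6 Proof of Corollary 4.4: Dichotomy

If every block of $F$ is a pattern, we apply the chain rule from the leaves of the block tree towards a root. This uses one query per block, with weights at most $\Delta^k$. Otherwise, $F$ has a 2-connected block that is not a pattern. By closure, this block is not a contraction of a pattern, and Theorem 4.1 applies.

For subgraph counts, we use the expansion

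$$\mathrm{sub}(F,\cdot)=\sum_Hc_H\hom(H,\cdot),$$

where $H$ runs over the isomorphism types of quotients of $F$ and every $c_H$ is non-zero [12]. This gives the upper bound.

For the lower bound, let $H$ be a quotient with a block that is not a pattern. Apply Lemma 2.1 to $H$. Homomorphism numbers are multiplicative over the categorical product, so

$$\sum_Kz_K\,\mathrm{sub}(F,G\times K)=\tau c_H\hom(H,G).$$

If $G\in\mathcal G(\lfloor n/k\rfloor,\lfloor\Delta/k\rfloor)$, then $G\times K\in\mathcal G(n,\Delta)$ after padding. A query on $G\times K$ splits, according to the homomorphism into $K$, into $O(1)$ queries on $G$ with the same pattern. After amplifying the success probability as in Lemma C.1, we obtain an algorithm for $\hom(H,\cdot)$ whose cost is larger by only a constant factor. Theorem 4.1 completes the proof. ∎
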